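# Optimal Control of Semilinear Parabolic Equations with Bottleneck and Heating-Rate Constraints: Square Integrable Adjoint States

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the distributed control of a semilinear parabolic Neumann problem with smooth data. Two-sided pointwise bounds are imposed on the control $u$ and on the time derivative $y_t$ of the state, or on a fixed combination of $u$ and $y_t$. A separation argument gives only measures here, even for the adjoint state. We show that the adjoint state and the multipliers of the control bounds can be found in $L^2$, in every space dimension, in two situations.

The first is that of constant bounds on $u$ and $y_t$ which allow $y_t=0$, with a nondecreasing time-independent nonlinearity. No constraint qualification is then needed. The upper control bound may be replaced by a bottleneck constraint $u\le u_b+\beta y$ that does not close, under a sign condition on $\beta$. The second situation is that of variable bounds, including bottlenecks whose capacity depends on $y_t$, under a pointwise condition at the optimal solution. Examples with $C^\infty$ bounds show that the exponent 2 cannot be raised in the second situation, and that the multiplier of a pure rate constraint need not be a function.

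**Keywords:** parabolic equation, optimal control, rate constraint, bottleneck problem, regular Lagrange multiplier

**AMS subject classification.** 49K20, 49N60, 90C48

## 1 Statement of the problem

Fix $T>0$ and a bounded domain $\Omega\subset\mathbb R^n$ with boundary $\Gamma$, and put $Q=\Omega\times]0,T[$. State and control are linked by

$$y_t+Ay+d(x,t,y)=u\ \text{ in }Q,\qquad \partial_{\nu_A}y=0\ \text{ on }\Gamma\times]0,T[,\qquad y(0)=y_o. \tag{1.1}$$

**(A1)** $\Gamma$ is $C^2$, and $Ay=-\sum\partial_i(a_{ij}\partial_jy)$ is uniformly elliptic with $a_{ij}=a_{ji}\in C^1(\overline\Omega)$.

Let $a(\cdot,\cdot)$ be the bilinear form of $A$. We use the spaces

$$D(A)=\{\varphi\in H^2(\Omega)\mid\partial_{\nu_A}\varphi=0\},\qquad D_\infty=\{\varphi\in D(A)\mid A\varphi\in L^\infty(\Omega)\},$$

$$W=H^1(0,T;L^2(\Omega))\cap L^2(0,T;D(A)),\qquad \mathcal Y=\{y\in W\mid y_t,\,Ay\in L^\infty(Q)\}.$$

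The norm of $\mathcal Y$ is $\|y\|_\infty+\|y_t\|_\infty+\|Ay\|_\infty$. By elliptic regularity, $\mathcal Y$ is continuously embedded in the Lipschitz functions on $\overline Q$. The subspace of all $y$ with $y_t,Ay\in C(\overline Q)$ is denoted by $\mathcal Y_c$.

**(A2)** $d\in C^2(\overline Q\times\mathbb R)$, and the conormal derivative of $d(\cdot,t,y)$ vanishes on $\Gamma$ (for instance, $d$ does not depend on $x$). Both $y_o$ and $Ay_o$ lie in $D_\infty$.

Problem $(\mathcal P)$ is to minimize

$$J(y,u)=\frac12\int_Q\big(\alpha_Q(y-z_Q)^2+\alpha_uu^2\big)+\frac{\alpha_\Omega}2\int_\Omega(y(T)-z_\Omega)^2$$

over all $(y,u)\in\mathcal Y\times L^\infty(Q)$ that satisfy (1.1) and, almost everywhere,

$$u_a\le u\le u_b+\beta y,\qquad v_a\le v:=\kappa u+(1-\kappa)y_t\le v_b. \tag{1.2}$$

The targets $z_Q,z_\Omega$ are bounded and measurable. The weights $\alpha_Q,\alpha_u\in C[0,T]$ and $\alpha_\Omega\in\mathbb R$ are nonnegative. We treat two cases.

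- $(\mathcal P_1)$: $\kappa=0$, so that the second constraint bounds the heating rate $y_t$. The data $u_a,u_b,\beta,v_a,v_b$ are constants with $\beta\ge0$, $v_a\le0\le v_b$ and $v_a<v_b$. The function $d$ does not depend on $t$, and
$$v_b\,d_y\ge0,\qquad v_a(d_y-\beta)\le0. \tag{1.3}$$
This holds if $d_y\ge\beta$, or if $d_y\ge0$ and $v_a=0$.
- $(\mathcal P_2)$: $\beta=0$, and $\kappa\ge0$ is a constant different from $1$. The four bounds belong to $\mathcal Y$, with $u_a<u_b$ and $v_a<v_b$ on $\overline Q$. Remark 4.1 reduces the bottleneck $0\le u\le c+\beta y+\gamma y_t$ to this case.

A feasible pair $(\bar y,\bar u)$ is a *local solution* if it is optimal among the feasible pairs with $\|y-\bar y\|_\infty\le\rho$, for some $\rho>0$.

To write down the optimality conditions, put $b=d_y(\cdot,\bar y)$ and $Lz=z_t+Az+bz$. The slacks of the constraints are

$$\bar s_1=\bar u-u_a,\quad \bar s_2=u_b+\beta\bar y-\bar u,\quad \bar s_3=\bar v-v_a,\quad \bar s_4=v_b-\bar v.$$

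They need not be continuous. We pair them with measures through the smoothing operators

$$(S_\varepsilon\varphi)(t)=\frac1\varepsilon\int_{(t-\varepsilon)^+}^tG_\varepsilon\varphi(s)\,ds,\qquad G_\varepsilon=\exp(-\varepsilon A).$$

Let $\mu_1,\dots,\mu_4$ be nonnegative Radon measures on $\overline Q$. We always write $\mu=\mu_2-\mu_1$ and $\nu=\mu_4-\mu_3$. The $\mu_i$ are **Lagrange multipliers** with **adjoint state** $p\in L^2(Q)$ if the following three conditions hold. The **adjoint equation** is

$$\int_Qp\,Lz=\int_Q\alpha_Q(\bar y-z_Q)z+\alpha_\Omega\int_\Omega(\bar y(T)-z_\Omega)z(T)-\beta\int z\,d\mu_2+(1-\kappa)\int z_t\,d\nu \tag{1.4}$$

for all $z\in\mathcal Y_c$ with $z(0)=0$. The **gradient equation** is

$$\alpha_u\bar u+p+\mu+\kappa\nu=0, \tag{1.5}$$

and **complementary slackness** reads

$$\lim_{\varepsilon\to0}\int S_\varepsilon\bar s_i\,d\mu_i=0,\qquad i=1,\dots,4. \tag{1.6}$$

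If $\mu_i\in L^2(Q)$, then (1.6) just says that $\bar s_i\mu_i=0$ a.e.

Bergounioux and Tröltzsch [3] obtained bounded multipliers for $0\le u\le c+\beta y$, assuming that the bottleneck does not close: $c+\beta\bar y\ge\delta>0$. More general mixed constraints are treated in [1, 17, 11]. In all these papers the constraints involve only $y$ and $u$, and they are nondegenerate with respect to $u$. For pure bounds on $y$, the general theory assumes a Slater condition and gives $p\in L^r(Q)$ for $r<(n+2)/n$; see [5, 6]. Christof and Vexler [7] improved this regularity, without a Slater point, for bounds compatible with the equation. We know of no corresponding result for constraints on $y_t$. This quantity has the same differential order as $u$, so (1.4) contains the time derivative of a measure, and parabolic smoothing gains nothing.

We prove nevertheless that (1.4)–(1.6) can be solved with $p,\mu_1,\mu_2\in L^2(Q)$.

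- For $(\mathcal P_1)$ we only need $u_b+\beta\bar y>u_a$. If $\beta=0$, this is no condition on the solution (Theorem 4.2).
- For $(\mathcal P_2)$ we use the pointwise condition (A3) of Section 3. If $\kappa>0$, all four multipliers lie in some $L^r(Q)$ with $r>2$ (Theorem 4.1).
- For $(\mathcal P_2)$ with $\kappa=0$ the exponent 2 is optimal, and for every $\kappa\neq1$ the adjoint state may be unbounded (Theorem 5.1).

Boundary controls and merely measurable bounds are not covered.

Formally, the $L^2$ bound is the duality estimate of Pierre and Schmitt [16], and it needs $\mu\nu\ge0$. But measures cannot be multiplied, and smoothing mixes multipliers of opposite signs. The resulting error is small only in $L^1$, which does not suffice for a quadratic estimate. Our main observation is that sums of slacks of the optimal solution obey a parabolic balance law. They are thus nonnegative adjoint solutions, which serve as weights in the theory of nondivergence equations [2, 9]. With these weights, we enclose the time primitive of the multipliers between a subsolution and a supersolution that are close in $L^1$. An obstacle problem then provides a function between them to which the quadratic estimate applies. Obstacle problems serve a related purpose in [15].

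## 2 Existence of optimal solutions and comparison results

### 2.1 Existence of optimal solutions

**Proposition 2.1** *The feasible set of $(\mathcal P_i)$, $i=1,2$, is bounded in $\mathcal Y\times L^\infty(Q)$. If it is nonempty, a global solution exists.*

Proof - The constraints bound $y_t$, hence $y$ and $u$, and then (1.1) bounds $Ay$. A minimizing sequence has a subsequence along which $y$ converges uniformly and $y_t,Ay,u$ converge weakly\*. The constraints are preserved, and $J$ is lower semicontinuous. ∎

We use the following standard facts (see [14] for the continuity properties). The operators $G_\varepsilon$ are symmetric, preserve positivity and constants, and map $L^1(\Omega)$ boundedly into $C(\overline\Omega)$. They form a strongly continuous semigroup on $C(\overline\Omega)$, and $\|G_\varepsilon\varphi-\varphi\|_\infty\le\varepsilon\|A\varphi\|_\infty$ on $D_\infty$.

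Hence $S_\varepsilon$ maps $L^1(Q)$ into $C(\overline Q)$, and its adjoint $S_\varepsilon^*$ maps measures into $L^\infty(Q)\cap L^2(0,T;D(A))$. If $z\in W$ and $z(0)=0$, then $S_\varepsilon z\in\mathcal Y_c$, $(S_\varepsilon z)_t=S_\varepsilon z_t$ and $AS_\varepsilon z=S_\varepsilon Az$. We write

$$Q_t=\Omega\times]t,T[,\qquad [g]_t^2=\int_t^T\big(\|g\|_{L^2(\Omega)}^2+a(g,g)\big)\,ds,\qquad W_T=\{\varphi\in W\mid\varphi(T)=0\}.$$

The operator $S_\varepsilon^*$ increases neither $[\,\cdot\,]_t$ nor the norms of $L^r(Q_t)$.

### 2.2 Two auxiliary problems

By Lamberton's theorem [12], for $2\le r<\infty$ there is a smallest constant $C_r$, independent of $T$, such that

$$\|A\varphi\|_r\le C_r\|-\varphi_t+A\varphi\|_r\qquad\text{for }\varphi\in W_T.$$

Testing with $A\varphi$ gives $C_2\le1$. By interpolation, $\limsup_{r\downarrow2}C_r\le1$. The next lemma is essentially contained in [4].

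**Lemma 2.1** *Let $k,c_0,c_1,c_2\in L^\infty(Q)$ with $0<k_1\le k\le k_2$. Let $r\ge2$ satisfy $C_r(k_2-k_1)<k_1+k_2$, as $r=2$ always does. For $f\in L^r(Q)$, the equation*

$$-\varphi_t+kA\varphi+c_0\varphi+c_1\int_t^Tc_2\varphi\,ds=f$$

*has a unique solution in $W_T$, and $\|\varphi_t\|_{L^r(Q_t)}+\|A\varphi\|_{L^r(Q_t)}\le C\|f\|_{L^r(Q_t)}$ for all $t$. The constant depends on the coefficients only through their bounds. If $c_1=0$ and $f\ge0$, then $\varphi\ge0$.*

Proof - Let $\bar k=(k_1+k_2)/2$. Without lower order terms, the equation reads $-\varphi_t+\bar kA\varphi=f+(\bar k-k)A\varphi$. This defines a contraction for $A\varphi$ in $L^r(Q_t)$ and in $L^2(Q_t)$. The lower order terms are added by Picard iteration and Gronwall's lemma, since $\|\varphi(t)\|_{L^r(\Omega)}\le C\|\varphi_t\|_{L^r(Q_t)}$.

For smooth $k$, positivity follows by testing with $\varphi^-/k$. In general, approximate $k$ almost everywhere by smooth $k^j$ with the same bounds. Then $(k^j-k)A\varphi\to0$ in $L^2$, so the corresponding solutions converge to $\varphi$. ∎

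**Lemma 2.2** *If $\psi_1\le\psi_2$ belong to $W_T$, there is $\psi\in W_T$ with $\psi_1\le\psi\le\psi_2$ and*

$$-\psi_t+A\psi\ge0\ \text{ a.e. on }\{\psi<\psi_2\},\qquad -\psi_t+A\psi\le0\ \text{ a.e. on }\{\psi>\psi_1\}.$$

Proof - We use the bounded penalization of [13]. Put $f_j=-\partial_t\psi_j+A\psi_j$ and $\theta(s)=\min\{1,(1-s)^+\}$. For $\eta>0$, Schauder's theorem gives a solution in $W_T$ of

$$-\psi_t+A\psi=f_1^+\,\theta\Big(\frac{\psi-\psi_1}\eta\Big)-f_2^-\,\theta\Big(\frac{\psi_2+\eta-\psi}\eta\Big).$$

Testing with $(\psi_1-\psi)^+$ and $(\psi-\psi_2-\eta)^+$ shows that $\psi_1\le\psi\le\psi_2+\eta$. As $\eta\to0$, a subsequence converges weakly in $W$ and almost everywhere. The first penalty term tends to zero where the limit exceeds $\psi_1$, and the second does so where the limit is below $\psi_2$. ∎

## 3 Linearization and measure multipliers

From here to Theorem 4.1, the data are those of $(\mathcal P_2)$ and $(\bar y,\bar u)$ is feasible. By (A2), $\bar d=d(\cdot,\bar y)$ belongs to $\mathcal Y$, and $b$ is Lipschitz on $\overline Q$. We set $\kappa_1=\min\{1,\kappa\}$ and $\kappa_2=\max\{1,\kappa\}$.

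### 3.1 A balance law for the slacks

Define

$$m_+=\bar s_1+\bar s_4,\quad w_+=\kappa\bar s_1+\bar s_4,\qquad m_-=\bar s_2+\bar s_3,\quad w_-=\kappa\bar s_2+\bar s_3.$$

These functions are bounded and nonnegative, and $\kappa_1m_\pm\le w_\pm\le\kappa_2m_\pm$. A zero of $m_\pm$ is a point where a lower and an upper constraint are active together. With $u_o=Ay_o+d(\cdot,0,y_o)$, put

$$m_+^o=(v_b-u_a)(\cdot,0)+(1-\kappa)u_o,\qquad m_-^o=(u_b-v_a)(\cdot,0)-(1-\kappa)u_o,$$

$$\begin{aligned}F_+&=(v_b-u_a)_t+(A+b)(v_b-\kappa u_a)+(1-\kappa)\,d_t(\cdot,\bar y),\\ F_-&=(u_b-v_a)_t+(A+b)(\kappa u_b-v_a)-(1-\kappa)\,d_t(\cdot,\bar y).\end{aligned}$$

**Lemma 3.1** *We have $m_\pm^o\ge0$, and for all $\varphi\in W_T$*

$$\int_Q\big(-m_\pm\varphi_t+w_\pm(A+b)\varphi\big)=\int_\Omega m_\pm^o\,\varphi(0)+\int_QF_\pm\varphi. \tag{3.1}$$

Proof - The state equation gives

$$m_+=v_b-u_a+(1-\kappa)(A\bar y+\bar d),\qquad w_+=v_b-\kappa u_a-(1-\kappa)\bar y_t.$$

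Since $A\bar y(t)\to Ay_o$ weakly as $t\to0$, we get $m_+^o\ge0$. Next,

$$-\int_Q(A\bar y\,\varphi_t+\bar y_t\,A\varphi)=-\int_0^T\frac d{dt}a(\bar y,\varphi)\,dt=\int_\Omega Ay_o\,\varphi(0).$$

Integrate the other terms by parts and use $\partial_t\bar d=d_t(\cdot,\bar y)+b\bar y_t$. The two terms containing $b\bar y_t$ cancel, and (3.1) follows. The other sign is treated in the same way. ∎

Our condition for $(\mathcal P_2)$ is the following.

**(A3)** For both signs, $m^o_\pm>0$ on $\overline\Omega$ and $\max\{m_\pm,F_\pm\}\ge\delta$ a.e. in $Q$, with some $\delta>0$.

It holds in particular if $m_\pm\ge\delta$, which corresponds to the non-closing assumption of [3]. It also allows the constraints to close wherever the source $F_\pm$ is uniformly positive.

### 3.2 Dual systems

For $y\in\mathcal Y$, put $U(y)=\bar u+L(y-\bar y)$ and $V(y)=\kappa U(y)+(1-\kappa)y_t$. The linearized slacks are

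$$s_1(y)=U(y)-u_a,\quad s_2(y)=u_b-U(y),\quad s_3(y)=V(y)-v_a,\quad s_4(y)=v_b-V(y).$$

Since $U(y)=y_t+Ay+\bar d+b(y-\bar y)$, they are continuous when $y\in\mathcal Y_c$. Consider a functional

$$\ell(z)=\int_Qfz+\int_\Omega f_T\,z(T)+\int_Q\alpha\bar u\,Lz,\qquad f\in L^2(Q),\quad f_T\in L^2(\Omega),\quad 0\le\alpha\in C[0,T].$$

We call nonnegative Radon measures $\mu_1,\dots,\mu_4$ a *dual system for $\ell$* if

$$\ell(y-\bar y)\ge\sum_i\int\eta_i\,d\mu_i \tag{3.2}$$

whenever $y\in\mathcal Y$, $y(0)=y_o$, $\eta_i\in C(\overline Q)$ and $\eta_i\le s_i(y)$ a.e. The derivative $J'z:=J'(\bar y,\bar u)(z,Lz)$ is a functional of this form.

**Lemma 3.2** *At a local solution there are $\mu_0\ge0$ and a dual system for $\mu_0J'$ with $\mu_0+\sum_i\mu_i(\overline Q)=1$.*

Proof - Consider all $(c,\eta)\in\mathbb R\times C(\overline Q)^4$ for which some $y\in\mathcal Y$ with $y(0)=y_o$ satisfies $J'(y-\bar y)<c$ and $\operatorname{ess\,inf}(s_i(y)-\eta_i)>0$ for all $i$. This set is nonempty, open and convex.

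It does not contain $0$. Otherwise the state $\bar y+\tau(y-\bar y)$, with the control defined by (1.1), would have the slacks $(1-\tau)\bar s_i+\tau s_i(y)+O(\tau^2)$. For small $\tau>0$ it would be feasible and have a smaller cost.

A functional separating the set from $0$ has the form $\mu_0c-\sum\int\eta_i\,d\mu_i$. The signs follow because $c$ may be increased and $\eta_i$ decreased. ∎

Given $\ell$, let $q\in L^2(0,T;H^1(\Omega))$ be the weak solution of the Neumann problem $-q_t+Aq+bq=f$, $q(T)=f_T$. Define

$$g=\alpha\bar u+q,\qquad \lambda=g+\mu+\kappa\nu,\qquad \omega=g+\mu+\nu.$$

Then $\ell(z)=\int_Qg\,Lz$ whenever $z\in W$ and $z(0)=0$.

**Lemma 3.3** *Every dual system has the following properties.*

*(i) For all $z\in\mathcal Y_c$ with $z(0)=0$,*
$$\int z_t\,d\omega+\int(A+b)z\,d\lambda=0. \tag{3.3}$$

*(ii) Condition (1.6) holds. If $m_\pm^o>0$ on $\overline\Omega$, then no $\mu_i$ charges $\{t=0\}$, and $(\mu_1,\mu_2,\mu_3,\mu_4)=(\mu^-,\mu^+,\nu^-,\nu^+)$.*

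*(iii) We have*
$$\int_0^T\alpha\,a(\bar u,\bar u)\,dt\le C\Big(\|f\|_1+\|f_T\|_1+\|\alpha\|_\infty+\sum_i\mu_i(\overline Q)\Big).$$
*The constant is uniform when $\bar y$ and the four bounds vary in a bounded subset of $\mathcal Y$. In particular, $[g]_0<\infty$.*

Proof - (i) Insert $y=y_o+\tau z$ and $\eta_i=s_i(y)$ in (3.2), and let $\tau\to\pm\infty$.

(ii) In (3.3), take $z_t=(1-t/\tau)^+G_s\varphi$ with $\varphi\in C(\overline\Omega)$. Letting $\tau\to0$ and then $s\to0$, we see that $\mu+\nu$ vanishes on $\{t=0\}$.

Now put $y_\varepsilon=y_o+S_\varepsilon(\bar y-y_o)\in\mathcal Y_c$. Then $y_\varepsilon\to\bar y$ in $W$, so $\ell(y_\varepsilon-\bar y)\to0$. The functions $s_i(y_\varepsilon)$ are uniformly bounded. For $t\ge\varepsilon$ we have

$$U(y_\varepsilon)=S_\varepsilon\bar u+(\bar d-S_\varepsilon\bar d)+b(y_\varepsilon-\bar y)+(Ay_o-G_\varepsilon Ay_o),$$

and therefore $s_i(y_\varepsilon)=S_\varepsilon\bar s_i+O(\varepsilon)$ uniformly there.

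At $t=0$ we have $U(y_\varepsilon)=u_o$ and $V(y_\varepsilon)=\kappa u_o$. Adding the same $\xi\in C(\overline\Omega)$ to both does not change $\sum\int_{\{t=0\}}s_i\,d\mu_i$, because $\mu+\nu$ vanishes there. Choose $\xi$ as the midpoint of

$$\big[\max\{u_a-u_o,\ v_a-\kappa u_o\},\ \min\{u_b-u_o,\ v_b-\kappa u_o\}\big].$$

This interval is nonempty since $m_\pm^o\ge0$. The resulting slacks $\sigma_i$ are nonnegative, and they are positive if $m_\pm^o>0$. Thus (3.2) gives

$$\sum_i\int S_\varepsilon\bar s_i\,d\mu_i+\sum_i\int_{\{t=0\}}\sigma_i\,d\mu_i\le o(1)+C\sum_i\mu_i(\{0<t<\varepsilon\})\longrightarrow0.$$

This proves (1.6) and the statement about $t=0$. It also gives $\int S_\varepsilon(u_b-u_a)\,d\min\{\mu_1,\mu_2\}\to0$. So $\mu_1$ and $\mu_2$ are mutually singular when $m^o_\pm>0$, and likewise $\mu_3$ and $\mu_4$.

(iii) Take $y=y_o+G_\varepsilon(\bar y-y_o)$. As above, we have uniformly on $Q$

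$$y-\bar y=O(\varepsilon),\qquad U(y)=G_\varepsilon\bar u+O(\varepsilon),\qquad s_i(y)=G_\varepsilon\bar s_i+O(\varepsilon)\ge-C\varepsilon.$$

With $\eta_i=-C\varepsilon$, inequality (3.2) bounds $\varepsilon^{-1}\int_Q\alpha\bar u(\bar u-G_\varepsilon\bar u)$ by the stated right-hand side. Let $\varepsilon\to0$ and use the spectral theorem and monotone convergence. ∎

## 4 Existence of square integrable multipliers

### 4.1 Regularity of dual systems

Put $B\zeta=\int_t^Tb_t\,\zeta\,ds$. The following lemma is the main step.

**Lemma 4.1** *Assume (A3), and let $(m_1,w_1)$, $(m_2,w_2)$ be the pairs $(m_\pm,w_\pm)$ in either order. Let $\zeta\in W_T$ and $[g]_0<\infty$, and put*

$$X=\zeta_t-g,\qquad Y=(A+b)\zeta+B\zeta-g.$$

*Suppose that $\|(w_1Y-m_1X)^+\|_1+\|(w_2Y-m_2X)^-\|_1<\rho$. Then there is $\psi\in W_T$ with*

$$\|\psi-\zeta\|_1\le C'\rho,\qquad \|\psi_t\|_{L^2(Q_t)}\le C\,[g]_t\quad\text{for all }t. \tag{4.1}$$

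*Here $C'$ is independent of $\zeta,g,\rho$, and $C$ depends only on $T,\kappa,\|b\|_\infty,\|b_t\|_\infty$. If $\kappa>0$, $r\ge2$ and $C_r|1-\kappa|<1+\kappa$, then also $\|\psi_t\|_r+\|A\psi\|_r\le C\|g\|_r$, where $C$ may depend on $r$ and $C_r$ as well.*

Proof - *Step 1: two small corrections.* Add the same constant $\eta\in]0,1]$ to $m_j$ and $w_j$, so small that the hypothesis on $\rho$ persists. Keep the old names. Identity (3.1) remains true, with $m_j^o+\eta$ and $F_j+\eta b$ as the new $m_j^o$ and $F_j$. By (A3), there is $K_0$, independent of $\eta$, such that

$$F_j+Km_j\ge\delta\qquad\text{for }K\ge K_0.$$

The functions $k_j=w_j/m_j$ take values in $[\kappa_1,\kappa_2]$ and are bounded away from zero.

Put $R_1=(w_1Y-m_1X)^+$ and $R_2=(w_2Y-m_2X)^-$. We solve, for $h_1,h_2\in W_T$,

$$-m_j\,\partial_th_j+w_j(A+b)h_j=R_j+w_jH,\qquad H=\|b_t\|_\infty\int_t^T(h_1+h_2)\,ds. \tag{4.2}$$

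By Lemma 2.1, Picard iteration in the Volterra term $H$, started at zero, converges and has nonnegative iterates. Hence $h_j\ge0$. Using (3.1) with $\varphi=e^{Kt}h_j$, we find

$$\delta\int_Qe^{Kt}h_j\le\int_Qe^{Kt}(R_j+w_jH)\le e^{KT}\|R_j\|_1+\frac{\|w_j\|_\infty\|b_t\|_\infty}{K}\int_Qe^{Kt}(h_1+h_2).$$

Sum over $j$ and fix $K$ large. This gives $\|h_1+h_2\|_1\le C'\rho$.

*Step 2: the obstacle problem.* Let $\psi$ be given by Lemma 2.2 for $\psi_1=\zeta-h_1$ and $\psi_2=\zeta+h_2$. The first estimate of (4.1) follows, and $|B\psi-B\zeta|\le H$. Put

$$\tilde X=\psi_t-g,\qquad Z=A\psi-g,\qquad E=b\psi+B\psi.$$

Almost everywhere on $\{\psi=\psi_j\}$ we have $\psi_t=\partial_t\psi_j$ and $A\psi=A\psi_j$. Since $X\ge k_1Y-R_1/m_1$, equation (4.2) gives

$$\tilde X\ge k_1(Z+b\psi+B\zeta+H)\ge k_1(Z+E)\qquad\text{on }\{\psi=\psi_1\}.$$

Since $X\le k_2Y+R_2/m_2$, it also gives

$$\tilde X\le k_2(Z+b\psi+B\zeta-H)\le k_2(Z+E)\qquad\text{on }\{\psi=\psi_2\}.$$

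By Lemma 2.2, $\tilde X\ge Z$ on $\{\psi>\psi_1\}$ and $\tilde X\le Z$ on $\{\psi<\psi_2\}$.

At almost every point, $\tilde X$ therefore lies between two of the numbers $Z$, $k_1(Z+E)$ and $k_2(Z+E)$. Writing it as a convex combination of them, we obtain measurable functions $k$ and $\vartheta$ with

$$\tilde X=k\,(Z+\vartheta E),\qquad k\in[\kappa_1,\kappa_2],\quad k>0,\quad 0\le\vartheta\le1. \tag{4.3}$$

The errors $R_j$ no longer appear.

*Step 3: the energy estimate.* By (4.3), $\tilde X^2/\kappa_2\le\tilde XZ+|\tilde X||E|$. Moreover,

$$\int_{Q_t}\tilde XZ=-\tfrac12a(\psi(t),\psi(t))-\int_t^Ta(g,\psi)\,ds-\int_{Q_t}g\tilde X,$$

and $\|E(s)\|_{L^2(\Omega)}\le C\|\psi_t\|_{L^2(Q_s)}$. By Young's inequality, $\Phi(t)=\|\tilde X\|^2_{L^2(Q_t)}+a(\psi(t),\psi(t))$ satisfies

$$\Phi(t)\le C[g]_t^2+C\int_t^T\Phi(s)\,ds.$$

Gronwall's lemma completes the proof of (4.1). Finally, (4.3) reads

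$$-\psi_t+kA\psi+k\vartheta(b\psi+B\psi)=(k-1)g.$$

If $\kappa>0$, Lemma 2.1 gives the $L^r$ estimate. ∎

**Proposition 4.1** *Under (A3), every dual system satisfies $\lambda\in L^2(Q)$ and*

$$\|\lambda\|_{L^2(Q_t)}\le C\,[g]_t\qquad\text{for all }t, \tag{4.4}$$

*with the constant $C$ of (4.1), which does not depend on $\delta$. If $\kappa>0$, $r\ge2$, $C_r|1-\kappa|<1+\kappa$ and $g\in L^r(Q)$, then $\lambda,\omega\in L^r(Q)$.*

Proof - A superscript $\varepsilon$ denotes the image under $S_\varepsilon^*$. Put $\zeta_\varepsilon=-\int_t^T\lambda^\varepsilon ds\in W_T$. Testing (3.3) with $S_\varepsilon z$, where $z\in W$ and $z(0)=0$, gives

$$\omega^\varepsilon=-\int_t^T\big(A\lambda^\varepsilon+(b\lambda)^\varepsilon\big)\,ds.$$

The functions $|b(\cdot,t)-b(x,t)|$, $(x,t)\in\overline Q$, form a compact subset of $C(\overline\Omega)$, and each vanishes at its point $x$. Together with the Lipschitz continuity of $b$ in $t$, this gives

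$$\sup_{\|\varphi\|_\infty\le1}\|bS_\varepsilon\varphi-S_\varepsilon(b\varphi)\|_\infty\to0.$$

By duality, $(b\lambda)^\varepsilon-b\lambda^\varepsilon\to0$ in $L^1(Q)$. An integration by parts in time now yields

$$\omega^\varepsilon=(A+b)\zeta_\varepsilon+B\zeta_\varepsilon+o(1)\qquad\text{in }L^1(Q).$$

For the pair $(\zeta_\varepsilon,g^\varepsilon)$, the functions of Lemma 4.1 are thus $X=\mu^\varepsilon+\kappa\nu^\varepsilon$ and $Y=\mu^\varepsilon+\nu^\varepsilon+o(1)$. Up to terms tending to zero in $L^1(Q)$,

$$\frac{w_+Y-m_+X}{1-\kappa}=\bar s_4\nu^\varepsilon-\bar s_1\mu^\varepsilon\le\bar s_4\mu_4^\varepsilon+\bar s_1\mu_1^\varepsilon,$$

$$\frac{w_-Y-m_-X}{1-\kappa}=\bar s_3\nu^\varepsilon-\bar s_2\mu^\varepsilon\ge-\bar s_3\mu_3^\varepsilon-\bar s_2\mu_2^\varepsilon.$$

By (1.6), the right-hand sides tend to zero in $L^1(Q)$. So Lemma 4.1 applies with $\rho\to0$, the two pairs being ordered according to the sign of $1-\kappa$. It gives $\psi_\varepsilon\in W_T$ with $\psi_\varepsilon-\zeta_\varepsilon\to0$ in $L^1(Q)$ and $\|\partial_t\psi_\varepsilon\|_{L^2(Q_t)}\le C[g]_t$.

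For $\varphi\in C^1(\overline Q)$ with $\varphi(0)=0$,

$$\int\varphi\,d\lambda=\lim\int_Q\varphi\,\partial_t\zeta_\varepsilon=-\lim\int_Q\varphi_t\,\psi_\varepsilon=\lim\int_Q\varphi\,\partial_t\psi_\varepsilon .$$

Since $\lambda$ does not charge $\{t=0\}$, it is the weak $L^2$ limit of $\partial_t\psi_\varepsilon$. This proves (4.4).

Under the additional assumptions, $\zeta=-\int_t^T\lambda\,ds$ is the weak limit of $\psi_\varepsilon$, so $\zeta_t,A\zeta\in L^r(Q)$. The derivatives $z_t$ allowed in (3.3) are dense in $C(\overline Q)$. Hence $\omega=(A+b)\zeta+B\zeta\in L^r(Q)$. ∎

### 4.2 The main results

**Theorem 4.1** *Assume (A1) and (A2). Let $(\bar y,\bar u)$ be a local solution of $(\mathcal P_2)$ at which (A3) holds. Then (1.4)–(1.6) has a solution with $p,\mu_1,\mu_2\in L^2(Q)$.*

*If $\kappa>0$, then $p$ and all four multipliers belong to $L^r(Q)$ for every $r\ge2$ with $C_r|1-\kappa|<1+\kappa$. This includes some $r>2$, and any given finite $r$ if $\kappa$ is close enough to $1$.*

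Proof - Take the system of Lemma 3.2. If $\mu_0=0$, then $g=0$. So $\lambda=0$ by (4.4), and $\omega=0$ by (3.3). As $\kappa\ne1$, it follows that $\mu=\nu=0$. By Lemma 3.3 (ii) all $\mu_i$ vanish, which contradicts the normalization.

We may therefore rescale to $\mu_0=1$. Then $g\in L^\infty(Q)$, since $f$ and $f_T$ are bounded. Put $p=q-\lambda$. This is (1.5), and (3.3) becomes (1.4). Condition (1.6) is part of Lemma 3.3.

If $\kappa=0$, then $\mu=\lambda-g$. If $\kappa>0$, both $\mu$ and $\nu$ are linear combinations of $\lambda$, $\omega$ and $g$. The regularity thus follows from Proposition 4.1 and Lemma 3.3 (ii). ∎

**Remark 4.1** *Consider the constraints $0\le u\le u_b$ and $u\le c+\beta y+\gamma y_t$. Here $c,u_b\in\mathcal Y$, $u_b>0$ on $\overline Q$, and $\beta,\gamma$ are constants with $0\ne\gamma<1$. Let $\bar y\in\mathcal Y$ be a local solution with*

$$c+\beta\bar y+\gamma\bar y_t\ge\delta>0 .$$

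*Multiplying $y$ and $u$ by $e^{\beta t/\gamma}$ removes the term $\beta y$ and preserves (A2) and the form of $J$. We obtain $(\mathcal P_2)$ with $\kappa=1/(1-\gamma)$, after adding a sufficiently negative constant bound $v_a$, whose multiplier vanishes. Both $m_\pm$ are bounded away from zero. By Theorem 4.1, all multipliers lie in some $L^r(Q)$ with $r>2$.*

Since the constant in (4.4) does not depend on $\delta$, the estimate survives when (A3) degenerates. We use this for $(\mathcal P_1)$.

**Theorem 4.2** *Assume (A1) and (A2). Let $(\bar y,\bar u)$ be a local solution of $(\mathcal P_1)$ with $u_b+\beta\bar y>u_a$ on $\overline Q$. Then (1.4)–(1.6) has a solution with $p,\mu_1,\mu_2\in L^2(Q)$.*

*In particular, this holds for every local solution if $\beta=0$, $u_a<u_b$ and $d=d(x,y)$ is nondecreasing in $y$.*

Proof - *Step 1: approximate problems.* Put $N_\varepsilon y=y_o+S_\varepsilon(y-y_o)$. Then $N_\varepsilon y-y=O(\varepsilon)$ uniformly for states in a bounded subset of $\mathcal Y$. Let $\theta_\varepsilon=\varepsilon+\beta\|N_\varepsilon\bar y-\bar y\|_\infty$, and let $\rho$ be the radius of local optimality. Minimize $J+\frac12\|y-\bar y\|_2^2$ subject to (1.1) and

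$$u_a-\theta_\varepsilon(1+t)\le u\le u_b+\beta N_\varepsilon y+\theta_\varepsilon(1+t),\qquad v_a\le y_t\le v_b,\qquad \|y-\bar y\|_\infty\le\rho.$$

The pair $(\bar y,\bar u)$ is feasible. As in Proposition 2.1, there are solutions $(y_\varepsilon,u_\varepsilon)$, and they are bounded in $\mathcal Y\times L^\infty(Q)$. Every limit point $(\tilde y,\tilde u)$ is feasible for $(\mathcal P_1)$ and satisfies

$$J(\tilde y,\tilde u)+\tfrac12\|\tilde y-\bar y\|_2^2\le J(\bar y,\bar u).$$

Hence $y_\varepsilon\to\bar y$ uniformly and $u_\varepsilon\to\bar u$ weakly\*. For small $\varepsilon$ the last constraint is inactive.

Freeze the upper control bound at $y=y_\varepsilon$. The frozen bounds are bounded in $\mathcal Y$, and for small $\varepsilon$ they are strictly ordered. The separation argument of Lemma 3.2 applies with $\beta S_\varepsilon(y-y_\varepsilon)$ added to the second linearized slack. Moving this term into the functional, we obtain a normalized dual system at $(y_\varepsilon,u_\varepsilon)$ for the frozen bounds, with

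$$f=\mu_0\big(\alpha_Q(y_\varepsilon-z_Q)+y_\varepsilon-\bar y\big)-\beta S_\varepsilon^*\mu_2,\qquad f_T=\mu_0\alpha_\Omega(y_\varepsilon(T)-z_\Omega),\qquad \alpha=\mu_0\alpha_u.$$

We suppress the dependence of the multipliers and of $b$ on $\varepsilon$.

*Step 2: a uniform estimate.* We have $S_\varepsilon\partial_ty_\varepsilon\ge v_aS_\varepsilon1\ge v_a$. By (1.3),

$$F_+=\theta_\varepsilon+bv_b\ge\theta_\varepsilon,\qquad F_-=\theta_\varepsilon+\beta S_\varepsilon\partial_ty_\varepsilon-bv_a\ge\theta_\varepsilon.$$

Lemma 3.1, applied to $\bar y$ with the upper bound $u_b+\beta\bar y$, shows that the relaxed bounds have $m_\pm^o\ge\theta_\varepsilon$. So (A3) holds at $y_\varepsilon$. By Proposition 4.1 and Lemma 3.3 (ii),

$$\mu_1=\mu^-,\qquad\mu_2=\mu^+,\qquad\|\mu\|_{L^2(Q_t)}\le C[g]_t,$$

with $C$ independent of $\varepsilon$.

Since $\|f\|_1\le C$, Lemma 3.3 (iii) gives $[\alpha u_\varepsilon]_0^2\le C\mu_0$. Split $q=q_0+q_1$, where $q_1$ has the source $-\beta S_\varepsilon^*\mu_2$ and final value zero. Then $[q_0]_0\le C\mu_0$ and $\|q_1(s)\|_{H^1(\Omega)}\le C\|\mu\|_{L^2(Q_s)}$. Therefore

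$$\|\mu\|_{L^2(Q_t)}^2\le C\mu_0+C\int_t^T\|\mu\|_{L^2(Q_s)}^2\,ds,$$

and Gronwall's lemma yields

$$\|\mu_1\|_2^2+\|\mu_2\|_2^2\le C\mu_0. \tag{4.5}$$

*Step 3: the limit.* Along a subsequence, $\mu_0$ converges, $\mu_1,\mu_2$ converge weakly in $L^2(Q)$, and $\mu_3,\mu_4$ converge weakly\*. The normalization and (4.5) are preserved.

For fixed $y$, the linearized slacks converge uniformly. All terms of $\ell(y-y_\varepsilon)$ converge, except possibly $-\int\alpha u_\varepsilon^2$, which is weakly upper semicontinuous. Hence (3.2) passes to the limit. We get a dual system at $(\bar y,\bar u)$, with upper bound $u_b+\beta\bar y$, for the functional

$$\ell(z)=\mu_0J'z-\beta\int_Q\mu_2z.$$

Suppose that $\mu_0=0$. Then $\mu_1=\mu_2=0$ by (4.5), and (3.3) gives $\mu_3=\mu_4$. With $y=y_o$, inequality (3.2) becomes $0\ge(v_b-v_a)\mu_3(\overline Q)$. This contradicts the normalization.

So we may divide by $\mu_0$ and put $p=-\alpha_u\bar u-\mu\in L^2(Q)$. Lemma 3.3 gives (1.4) and (1.6). ∎

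## 5 Limits of the regularity

In this section $A=-\Delta$, $d=0$, $y_o=0$ and $J=\frac12\|y-1\|_2^2$. We consider $(\mathcal P_2)$ with $u_a=v_a=-1$ and with smooth bounds $u_b,v_b\ge0$ in $\mathcal Y$ such that $u_bv_b=0$.

Every feasible state satisfies $y_t+kAy\le0$ for some measurable $k$ with values in $\{1,\kappa\}$. Apply Lemma 2.1 in reversed time, with the coefficient $k+\eta$. This gives $y\le\eta t\|Ay\|_\infty$ for every $\eta>0$, so $y\le0$. Thus $\bar y=0$ is the unique global solution, and (A3) holds because $m_\pm\ge1$.

Take any solution of (1.4)–(1.6). On $\{t>0\}$ we have $\mu_1=\mu_3=0$ and $0\le\mu\le|p|$. There $\mu$ vanishes on $\{u_b>0\}$, and $\nu\ge0$ vanishes on $\{v_b>0\}$. With $L_\kappa z=z_t+\kappa Az$, the adjoint equation becomes

$$\int_Qz=\int Lz\,d\mu+\int L_\kappa z\,d\nu. \tag{5.1}$$

Our test functions are staircase laminates in the sense of Faraco [10]. Dong and Li [8] give related counterexamples for $u_t-au_{xx}=f$ with measurable $a$. We claim no novelty for this technique.

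**Lemma 5.1** *Let $1<s<2/(1+\sqrt{\kappa_1/\kappa_2})$, let $\eta>0$, and let $I\subset\,]0,T/2[$ be a nonempty open interval. There is $z\in C^\infty(\overline Q)$ such that*

- *$z(0)=0$, and $z$ depends only on $t$ near $\Gamma$;*
- *$Dz:=(z_t,Az)$ has compact support in $\overline\Omega\times I$;*
- *$\int_Qz\ge1$ and $\|(Lz)^+\mathbf 1_{\{L_\kappa z\ge0\}}\|_s\le\eta$.*

Proof - Let $\pi$ be a finitely supported probability measure on $\mathbb R^2$ with mean $\xi$. Call $\pi$ *realizable* if, for every open $O\subset Q$ and every $\varepsilon>0$, some $\varphi\in C_c^\infty(O)$ has these properties:

- $|\varphi|\le\varepsilon$, and $\xi+D\varphi$ stays within $\varepsilon$ of the convex hull of $\operatorname{supp}\pi$;
- for each atom $\xi'$, the part of $O$ where $|\xi+D\varphi-\xi'|<\varepsilon$ has measure at least $(1-\varepsilon)\pi(\xi')|O|$.

Dirac masses are realizable. Realizability persists when an atom is split, with its mean preserved, into the ends of a segment parallel to a coordinate axis. To see this, let $\chi$ be a cutoff with values in $[0,1]$ that is supported in, and equal to $1$ on most of, the open set belonging to that atom. Let $H$ be smooth and periodic, with $H''$ a smoothing of the appropriate two-valued step function of mean zero. Add $\chi M^{-1}H'(Mt)$ or $-\chi M^{-2}H(Mx_1)$ to $\varphi$. This changes $D\varphi$ by $\chi H''\cdot(1,0)$ or $\chi H''\cdot(0,1)$, up to $O(1/M)$, and it remains to take $M$ large.

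Let $\mathcal G=\{\xi\mid\xi_1+\xi_2<0\text{ or }\xi_1+\kappa\xi_2<0\}$. This set is open, and the function to be estimated vanishes wherever $Dz\in\mathcal G$. Choose $\kappa_1<\kappa_1'<\kappa_2'<\kappa_2$ such that $\sigma=\sqrt{\kappa_1'/\kappa_2'}$ satisfies $s<2/(1+\sigma)$. Put $\tau=\sqrt{\kappa_1'\kappa_2'}$ and $P(c)=(\tau c,c)$.

For $c,h>0$ and $c'=(1+h)c$, we perform two splittings:

$$P(c)\ \to\ (\tau c,-\sigma c),\ (\tau c,c');\qquad (\tau c,c')\ \to\ (-\sigma\tau c',c'),\ P(c').$$

In each of them the first new atom lies in $\mathcal G$. The fraction of mass that reaches $P(c')$ is

$$\vartheta_h=\frac{1+\sigma+\sigma h}{(1+\sigma+h)(1+h)}=1-\frac{2h}{1+\sigma}+O(h^2).$$

Fix $h$ so small that $\vartheta_h(1+h)^s<1$. Split $(1,0)$ into $(1,-\sigma/\tau)\in\mathcal G$ and $P(1/\tau)$, and then perform $N$ double steps. The resulting measure is realizable. It is supported in a ball of radius $C(1+h)^N$, and its mass outside $\mathcal G$ is at most $\vartheta_h^N$.

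Take $\theta$ with $\theta(0)=0$, $\theta'\in C_c^\infty(I)$, $0\le\theta'\le1$, and $\theta'=1$ on an interval $I'$ with $|I'|\ge|I|/2$. Realize the measure on $O=\Omega\times I'$ and put $z=\theta(t)+\varphi$. For small $\varepsilon$, we have $\int_Qz\ge|\Omega||I|T/8$ and

$$\|(Lz)^+\mathbf 1_{\{L_\kappa z\ge0\}}\|_s^s\le C(1+h)^{Ns}(\vartheta_h^N+\varepsilon)+|\Omega||I\setminus I'|.$$

The right-hand side can be made arbitrarily small by choosing $I'$, then $N$, then $\varepsilon$. Finally multiply $z$ by $8/(|\Omega||I|T)$. ∎

**Theorem 5.1** *For each $\kappa\ge0$ with $\kappa\ne1$, there are bounds $u_b,v_b\in C^\infty(\overline Q)$ as above such that no adjoint state belongs to $L^r(Q)$ for any*

$$r>\frac2{1-\sqrt{\kappa_1/\kappa_2}}.$$

*In particular, the exponent $2$ in Theorem 4.1 is optimal for $\kappa=0$, in every dimension.*

Proof - Apply Lemma 5.1 on disjoint intervals $I_j$, with $\eta=1/j$ and with exponents increasing to $2/(1+\sqrt{\kappa_1/\kappa_2})$. This gives functions $z_j$. Let $\Theta(c)=e^{-1/c}$ for $c>0$ and $\Theta(c)=0$ otherwise. Put

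$$u_b=\sum_j\varepsilon_j\Theta(-L_\kappa z_j),\qquad v_b=\sum_j\varepsilon_j\Theta(L_\kappa z_j),$$

with $\varepsilon_j>0$ so small that both series converge in $C^\infty(\overline Q)$. These bounds satisfy the Neumann condition, and $u_bv_b=0$.

Now $\mu$ vanishes where $L_\kappa z_j<0$, and $\nu$ vanishes where $L_\kappa z_j>0$. Let $r$ be as in the statement and let $r'$ be its conjugate exponent, so that $r'<2/(1+\sqrt{\kappa_1/\kappa_2})$. For large $j$, (5.1) gives

$$1\le\|p\|_r\,\|(Lz_j)^+\mathbf 1_{\{L_\kappa z_j\ge0\}}\|_{r'}\le\frac Cj\|p\|_r .$$

Hence $\|p\|_r=\infty$. ∎

For $\kappa>0$, we do not determine the best exponent here. In the last two remarks, $\kappa=0$, $\Omega=]-1,1[$, and $v_b=v_b(x)$ is positive exactly for $x<0$.

**Remark 5.1** *The rate multiplier need not be a function. Let $u_b=u_b(x)$ be positive exactly for $x>0$, and suppose that $\nu\in L^1(Q)$. By (5.1), $Z=\int_t^T\mu\,ds$ solves the Neumann problem $Z_{xx}=\mu+\nu-(T-t)$. So $Z(\cdot,t)$ is $C^1$ for a.e. $t$. It vanishes for $x>0$, hence $Z=Z_x=0$ at $x=0$. On $\{x<0\}$ it solves $-Z_t-Z_{xx}=T-t$, with Neumann conditions at both ends and $Z(T)=0$. Thus $Z=(T-t)^2/2$ there, a contradiction.*

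**Remark 5.2** *Assumption (A3) cannot be dropped from Theorem 4.1. Take $u_a=0$ and $u_b=1$ instead. A feasible state is nonnegative and vanishes for $x\ge0$. By strict positivity of the heat kernel, $\bar y=0$ is the only one. An adjoint state would satisfy $p=\mu_1\ge0$ in $Q$. By (1.4), the function $p+T-t$, extended by zero for $t>T$, would solve the backward heat equation for $-1<x<0$, $t>0$. It would therefore be smooth there and vanish to infinite order at $t=T$. This forces $p<0$ just before $T$, a contradiction.*
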